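# ERROR BOUNDS THAT DEPEND ONLY ON THE LEADING FORMS: HOFFMAN'S THEOREM FOR QUADRATIC AND POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant in Hoffman's error bound for a consistent linear system depends only on the coefficient matrix. We determine all systems of polynomial inequalities and equations on $R^n$, $n\ge2$, that have, whenever they are consistent, a global error bound depending only on their leading forms. Linear systems have one, and so do systems whose linear equations already determine the solution. The only others are the systems of $m$ quadratic constraints in which every nontrivial combination of the Hessians, with nonnegative weights on the inequalities, is positive definite or has at least $m$ negative eigenvalues. For quadratic systems in a Hilbert space we compute the best constant and show that its reciprocal is the distance to the leading forms for which no constant exists. For $C^2$ systems on $R^n$, a local form of the eigenvalue count is necessary and sufficient for a square-root error bound that is stable under $C^2$-small perturbations. For Gaussian quadratic equations, the threshold for a bound depending only on the leading forms is $m/n=1/2$.

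**Key words.** error bounds, Hoffman constant, nonconvex quadratic systems, existence of solutions, second-order conditions

**AMS subject classifications.** 90C20, 90C26, 90C31, 49J53

## 1. Introduction.

Let $\{1,\dots,m\}$ be the disjoint union of $I$ and $J$, and let $S$ be the solution set of the system

$$F_i(x)\le0\ \ (i\in I),\qquad F_i(x)=0\ \ (i\in J),\qquad x\in R^n. \tag{1}$$

Put $r_i(x):=\max\{F_i(x),0\}$ for $i\in I$ and $r_i(x):=|F_i(x)|$ for $i\in J$, and let $d_S$ be the Euclidean distance to $S$. Suppose that $F_i$ is a polynomial of degree $d_i\ge1$ with leading form $P_i$. We say that $(P_1,\dots,P_m)$ has the *Hoffman property* if there is one constant $\mu$ such that

$$d_S(x)\le\mu\max_i r_i(x)^{1/d_i}\quad\text{for all }x\in R^n \tag{2}$$

for every consistent system (1) with these leading forms.

The exponents in (2) are no restriction. Suppose only that, for some $\epsilon,R>0$, the inequality $\max_i r_i(x)\le\epsilon$ implies $d_S(x)\le R$ in all these systems. Applying this to the polynomials $s^{-d_i}F_i(s\,\cdot)$ with $s=\max_i(r_i(x)/\epsilon)^{1/d_i}$ gives (2).

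Hoffman [11] proved that linear forms always have this property. Error bounds have since been found for convex quadratic systems [13, 18], for a single nonconvex quadratic function [14, 16], and for polynomial systems [7, 9, 12]. Their constants are in general allowed to depend on all the coefficients.

Wu and Ye [19] showed that negative curvature implies both solvability and an error bound with exponent $1/2$. For one nonconvex quadratic inequality, their Corollary 3.8 gives $d_S^2\le4r_1/|\nu|$, where $\nu$ is the least eigenvalue of the leading form. This is a nonlinear instance of the Hoffman property. For several inequalities they need a common eigenvector and a compatibility condition on the linear terms. They also contrast negative curvature with the classical second-order condition, positive definiteness.

The main purpose of this paper is to find out how far the Hoffman property extends. We show that, apart from a trivial case, these two kinds of curvature account for all its nonlinear instances when $n\ge2$ (Theorem 4.1). For quadratic leading forms with matrices $Q_i$, the best constant $H$ in $d_S^2\le H\max_i r_i$ is given by

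$$\frac1H=\min_\lambda\ \max\Big\{\nu_1\Big(\sum\lambda_iQ_i\Big),\ -\nu_m\Big(\sum\lambda_iQ_i\Big),\ 0\Big\}.$$

Here $\nu_k$ is the $k$th smallest eigenvalue ($+\infty$ if $k>n$), and $\lambda$ ranges over the vectors with $\sum|\lambda_i|=1$ and $\lambda_i\ge0$ for $i\in I$. We prove this in a Hilbert space, for conic constraints and any norm on $R^m$ (Theorem 3.2). Our second purpose is to give the corresponding necessary and sufficient local condition for $C^2$ systems (Theorem 5.1). Finally, we evaluate the conditions for random quadratic equations (Theorem 6.1).

Counting negative eigenvalues is a known way to prove local openness of a degenerate map. The idea is due to Agrachev and his coauthors; see [4] and [3, Chapter 20], and [2] for a local square-root estimate. It also underlies Arutyunov's second-order necessary conditions for abnormal problems, which he obtains by penalization [5]. The qualitative local content of our sufficient conditions should be credited to these works. To our knowledge, the exact global constant, the converse statements, and the classification are new. We do not characterize the individual systems that have an error bound.

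We use the following notation. $X\ne\{0\}$ is a real Hilbert space and $B(x,\delta)$ is an open ball in it. The space $R^m$ has a norm $|\cdot|$ with dual norm $|\cdot|_*$, and $K\subseteq R^m$ is a closed convex cone containing no line. For $F:X\to R^m$ we write

$$S:=\{x:F(x)\in K\},\qquad f(x):=d_K(F(x)).$$

System (1) corresponds to $K=\{y:y_i\le0\ (i\in I),\ y_i=0\ (i\in J)\}$. Let

$$K^\circ:=\{\lambda:\langle\lambda,y\rangle\le0\text{ for all }y\in K\},\qquad \Lambda:=\{\lambda\in K^\circ:|\lambda|_*=1\}.$$

We recall three elementary facts.

- $d_K(y)=\max\{0,\max_{\lambda\in\Lambda}\langle\lambda,y\rangle\}$.
- $\Lambda$ is connected, except for a single equation ($m=1$, $K=\{0\}$).
- $\Lambda\cap\operatorname{int}K^\circ$ is dense in $\Lambda$, and for each $\lambda\in\operatorname{int}K^\circ$ there is $C>0$ with

$$|y|\le-C\langle\lambda,y\rangle\quad\text{for all }y\in K. \tag{3}$$

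For a bounded self-adjoint operator $M$ and a closed subspace $V$, put $M[u]:=\langle Mu,u\rangle$ and

$$\alpha(M,V):=\inf\{M[u]:u\in V,\ \|u\|=1\},\qquad \nu_k(M):=\sup_{\operatorname{codim}V\le k-1}\alpha(M,V),$$

where $\inf\emptyset=+\infty$. In $R^n$ this agrees with the earlier meaning of $\nu_k$, by the Courant–Fischer theorem.

## 2. A second-order condition for systems.

We begin with a version of [19, Theorem 3.1] for smooth systems. As in that theorem, the existence of a solution is part of the conclusion. We write $F''_\lambda(x)$ for the Hessian of $\langle\lambda,F\rangle$ at $x$.

The proof uses Stegall's principle [8, Theorem 1.4.1]: a proper lower semicontinuous function that is bounded below on a closed bounded subset of a Hilbert space attains its minimum there after the addition of a suitable linear functional of arbitrarily small norm.

**THEOREM 2.1.** *Let $F:X\to R^m$ be $C^2$. Let $x_0\in X$, $0<\delta\le+\infty$, and $\kappa>0$ satisfy $f(x_0)<\kappa\delta^2$. Suppose that*

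$$\alpha\big(\tfrac12F''_\lambda(x),\ \{u:F'(x)u\in Rv\}\big)\le-\kappa \tag{4}$$

*whenever $x\in B(x_0,\delta)$, $\lambda\in\Lambda$, $v\in R^m$, and $\langle\lambda,v\rangle>0$. Then $S$ is nonempty and*

$$\kappa\,d_S^2(x_0)\le f(x_0).$$

*Condition (4) holds in particular if $\nu_m(\frac12F''_\lambda(x))\le-\kappa$.*

*Proof.* The subspace in (4) has codimension at most $m-1$, which gives the last assertion. We first prove the following claim.

*If $B(z,r)\subseteq B(x_0,\delta)$ and $f(z)<\kappa r^2$, then for every $\epsilon>0$ there is $x\in B(z,r)$ with $f(x)\le\epsilon$.*

We may assume $f(z)>0$. Choose $v$ with $|v|=1$ and $F(z)-f(z)v\in K$. Choose $\kappa',\eta>0$ with

$$f(z)+2\eta<\kappa'r^2,\qquad \kappa'<(1-2\eta)\kappa. \tag{5}$$

Let $\psi$ be the convolution of $N\max\{d_K-\epsilon/4,0\}$ with a smooth probability density supported in $\{|y|\le\epsilon/4\}$. Then $\psi$ is smooth and nonnegative, and it vanishes on $K$. Since $\psi(y+k)\le\psi(y)$ for $k\in K$, its gradient takes values in $K^\circ$. We fix $N$ so large that $\psi(y)>f(z)+1$ whenever $d_K(y)>\epsilon$.

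On $X\times[0,+\infty)$ define

$$\Phi(x,s):=s+\kappa'\|x-z\|^2+\psi(F(x)-sv).$$

We have $\Phi(z,f(z))=f(z)$, and the set $\Omega:=\{\Phi\le f(z)+1\}$ is closed and bounded. By Stegall's principle there is a linear functional $\ell$, with $\|\ell\|\le\eta$ and $|\ell|\le\eta$ on $\Omega$, such that $\Phi+\ell$ attains its minimum over $\Omega$ at some $(x,s)$. Then

$$\Phi(x,s)\le f(z)+2\eta<f(z)+1.$$

Thus $x\in B(z,r)$ by (5), and $(x,s)$ is a local minimizer of $\Phi+\ell$ on $X\times[0,+\infty)$.

Suppose that $s>0$, and put $\lambda:=\nabla\psi(F(x)-sv)\in K^\circ$. Differentiation in $s$ gives

$$|\lambda|_*\ge\langle\lambda,v\rangle\ge1-2\eta>0.$$

If $\|u\|=1$ and $F'(x)u=\sigma v$, then

$$F(x+tu)-(s+t\sigma)v=F(x)-sv+\tfrac12t^2F''(x)(u,u)+o(t^2).$$

Local minimality along the line $(x+tu,s+t\sigma)$ therefore gives $\frac12F''_\lambda(x)[u]\ge-\kappa'$. But (4), applied to $\lambda/|\lambda|_*$, shows that the infimum of the left side over such $u$ is at most $-(1-2\eta)\kappa$. This contradicts (5). Hence $s=0$, so $\psi(F(x))\le f(z)+1$ and $f(x)\le\epsilon$. The claim is proved.

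Now let $\sqrt{f(x_0)/\kappa}<r<\delta$. Choose $r_k>0$ with $r_0>\sqrt{f(x_0)/\kappa}$ and $\sum_{k\ge0}r_k\le r$. The claim yields successively points $x_{k+1}\in B(x_k,r_k)$ with $f(x_{k+1})<\kappa r_{k+1}^2$. They converge to a point of $S$ within distance $r$ of $x_0$. Letting $r$ decrease to $\sqrt{f(x_0)/\kappa}$ completes the proof. $\square$

*Remark 2.1.* For one inequality, [19, Theorem 3.1] allows $F$ to be merely lower semicontinuous and gives the constant $4/\kappa$. For several inequalities, [19, Theorem 3.7] asks for one direction in which all active functions have negative curvature. In (4) the direction may depend on $\lambda$. The variable $s$ in the proof lowers the codimension from $m$ to $m-1$, which is what the converse in the next section requires.

## 3. Quadratic systems.

Let $Q_1,\dots,Q_m$ be bounded self-adjoint operators on $X$. Write

$$Q(x):=(Q_1[x],\dots,Q_m[x]),\qquad Q_\lambda:=\sum_i\lambda_iQ_i.$$

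We consider all systems

$$F(x)=Q(x)+Bx+c\in K \tag{6}$$

with $B:X\to R^m$ bounded and linear and $c\in R^m$. Let $H(Q)$ be the least $H$ such that $d_S^2\le Hf$ on $X$ for every consistent system (6). If there is no such $H$, put $H(Q)=+\infty$.

The following proposition uses large linear terms to confine the solutions to a neighborhood of a prescribed subspace.

**PROPOSITION 3.1.** *Let $H:=H(Q)<+\infty$, let $\lambda\in\Lambda\cap\operatorname{int}K^\circ$, and let $V\neq\{0\}$ be a closed subspace of codimension at most $m-1$. Then $H\,|\alpha(Q_\lambda,V)|\ge1$.*

*Proof.* Put $M:=Q_\lambda$ and $\alpha:=\alpha(M,V)$. Choose $w\in R^m$ with $|w|=\langle\lambda,w\rangle=1$. Since $\dim\lambda^\perp=m-1$, there is a bounded linear map $D:X\to\lambda^\perp$ with kernel $V$. For a unit vector $u\in V$ and real numbers $a,b,t$, let

$$F_t(x):=Q(x)+\langle u,x\rangle\big(M[u]w-Q(u)\big)+\big(a\langle u,x\rangle+b\big)w+tDx.$$

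Then

$$F_t(0)=bw,\qquad F_t(u)=(M[u]+a+b)w,\qquad \langle\lambda,F_t(x)\rangle=M[x]+a\langle u,x\rangle+b.$$

Suppose that $F_t(x_t)\in K$ and that $x_t$ stays bounded as $t\to+\infty$. Then $\langle\lambda,F_t(x_t)\rangle$ is bounded, and so is $F_t(x_t)$ by (3). Hence $Dx_t\to0$, and we have

$$d_V(x_t)\to0,\qquad M[x_t]+a\langle u,x_t\rangle+b\le0. \tag{7}$$

If $\alpha\ge0$, take $b=0$ and $a>0$. Since $0$ is a solution, the system is consistent. So there are solutions $x_t$ with

$$\|x_t-u\|^2\le H(M[u]+a)+1/t.$$

By (7), $\liminf M[x_t]\ge0$ and hence $\limsup\langle u,x_t\rangle\le0$. It follows that $\liminf\|x_t-u\|\ge1$, so $1\le H(M[u]+a)$. Letting $a\to0$ and $M[u]\to\alpha$ gives $1\le H\alpha$.

If $\alpha<0$, take $u$ with $M[u]<0$, and put $a=0$ and $b=-M[u]>0$. Now $u$ is a solution, so there are solutions with $\|x_t\|^2\le Hb+1/t$. By (7),

$$b\le-M[x_t]\le|\alpha|\,\|x_t\|^2+o(1)\le|\alpha|Hb+o(1).$$

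Thus $1\le H|\alpha|$. $\square$

**THEOREM 3.2.** *With the convention $1/{+\infty}=0$,*

$$\frac1{H(Q)}=\kappa(Q):=\min_{\lambda\in\Lambda}\max\{\nu_1(Q_\lambda),\,-\nu_m(Q_\lambda),\,0\}. \tag{8}$$

*If $\kappa:=\kappa(Q)>0$ and (6) is not a single equation, then exactly one of the following holds:*

(i) *$\nu_1(Q_\lambda)\ge\kappa$ for all $\lambda\in\Lambda$.*

(ii) *$\nu_m(Q_\lambda)\le-\kappa$ for all $\lambda\in\Lambda$.*

*In case* (ii) *every system (6) is consistent.*

*Proof.* The function minimized in (8) is continuous in $\lambda$. We first show that $H(Q)\le1/\kappa$ when $\kappa>0$.

Since $\nu_1\le\nu_m$, the inequalities in (i) and (ii) split $\Lambda$ into two disjoint closed sets. If $\Lambda$ is connected, one of them is empty. In case (ii), Theorem 2.1 with $\delta=+\infty$ gives consistency and $\kappa d_S^2\le f$.

In case (i), let $g:=\max_{\lambda\in\Lambda}\langle\lambda,F\rangle$. Then $g-\kappa\|\cdot\|^2$ is convex and $S=\{g\le0\}$. Suppose that $S\ne\emptyset$ and $x\notin S$, and let $p$ be the projection of $x$ onto $S$. For $0<t<1$,

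$$0<g(p+t(x-p))\le t\,g(x)-\kappa t(1-t)\|x-p\|^2.$$

Dividing by $t$ and letting $t\to0$ gives $\kappa d_S^2(x)\le g(x)=f(x)$.

For a consistent single equation and a point with $F(x)>0$, the intermediate value theorem shows that $d_S(x)$ is the distance from $x$ to $\{F\le0\}$. The bound just proved applies to this inequality. If $F(x)<0$, we use $-F$.

Conversely, suppose that $H:=H(Q)<+\infty$. We show that $H\kappa(Q)\ge1$.

Assume first that $\dim X\ge m$. Let $\lambda\in\Lambda\cap\operatorname{int}K^\circ$ and $M:=Q_\lambda$. If $\nu_1(M)\ge0$, then Proposition 3.1 with $V=X$ gives $H\nu_1(M)\ge1$. If $\nu_m(M)\le0$, it gives $H\alpha(M,V)\le-1$ for every $V$ of codimension at most $m-1$, and so $H\nu_m(M)\le-1$.

The remaining case, $\nu_1(M)<0<\nu_m(M)$, cannot occur. Indeed, take such a subspace $V$ with $\alpha(M,V)>0$, a unit vector $u\in V$, and a unit vector $e$ with $M[e]<0$. Rotations in the plane of $u$ and $e$ give a norm-continuous path of orthogonal operators $U_t$ from the identity to an operator sending $u$ to $e$. The continuous function $t\mapsto\alpha(M,U_tV)$ changes sign, so it has a zero. This contradicts Proposition 3.1. Since the multipliers considered are dense in $\Lambda$, we obtain $H\kappa(Q)\ge1$.

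Assume finally that $\dim X<m$. Then $m\ge2$, and Proposition 3.1 applies to every line $V$. By density, $H|Q_\lambda[u]|\ge1$ for all $\lambda\in\Lambda$ and all unit vectors $u$. It suffices to exclude negative values of $Q_\lambda[u]$.

If $Q_\lambda[u]<0$ for one $\lambda\in\Lambda$, then $Q_\lambda[u]\le-1/H$ for all $\lambda\in\Lambda$ by connectedness. Every system (6) is then solved by a large multiple of $u$. Take $\lambda,w,D$ as in the proof of Proposition 3.1, now with $D$ injective, and consider $Q(x)+w+tDx\in K$. Its residual at $0$ is at most $1$, so it has solutions $x_t$ that stay bounded as $t\to+\infty$. As in (7), $x_t\to0$ and $Q_\lambda[x_t]+1\le0$, which is impossible. $\square$

*Remark 3.1.* For one nonconvex quadratic inequality, (8) gives $H(Q)=1/|\nu_1(Q_1)|$. In [19, Example 3.1] there are two inequalities and $Q_1=\operatorname{diag}(-1,3)$, so $H(Q)=+\infty$. Hence the compatibility condition in [19, Corollary 3.8] cannot be dropped.

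For metric regularity, the reciprocal of the modulus is the distance to irregularity in finite dimensions [10]. Formula (8) gives a second-order counterpart. For a continuous homogeneous quadratic map $R:X\to R^m$, put $\|R\|:=\sup_{\|x\|=1}|R(x)|$.

**COROLLARY 3.3.** $\ \min\{\|R\|:H(Q+R)=+\infty\}=1/H(Q)$.

*Proof.* For $\lambda\in\Lambda$ the operator norm of $R_\lambda$ is at most $\|R\|$. Hence $\kappa(Q+R)\ge\kappa(Q)-\|R\|$. Now suppose that $\kappa:=\kappa(Q)>0$, let $\lambda$ attain the minimum in (8), and let $|w|=\langle\lambda,w\rangle=1$. Take $R(x)=-\kappa\|x\|^2w$ if $\nu_1(Q_\lambda)=\kappa$, and $R(x)=\kappa\|x\|^2w$ if $\nu_m(Q_\lambda)=-\kappa$. Then $\|R\|=\kappa$ and $\kappa(Q+R)=0$. $\square$

For equations with independent leading forms, nothing is gained by letting the constant depend on $B$ and $c$.

**THEOREM 3.4.** *Let $X=R^n$ and $K=\{0\}$, and let $Q_1,\dots,Q_m$ be linearly independent. Suppose that each consistent system (6) satisfies $d_S^2\le\mu|F|$ on $R^n$ for some $\mu=\mu(B,c)$. Then $H(Q)<+\infty$.*

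*Proof.* Suppose that $\kappa(Q)=0$. Then some $M=Q_\lambda\neq0$, $\lambda\in\Lambda$, is not positive definite and has $j\le m-1$ negative eigenvalues. If $M$ is negative definite, then $m\ge2$, and along a path in $\Lambda$ from $\lambda$ to $-\lambda$ we meet a singular semidefinite matrix. After changing $\lambda$ if necessary, we may therefore assume that either $M\neq0$ is positive semidefinite and singular, or $M$ is indefinite with $j\le m-1$. In each case we construct a consistent system that violates the hypothesis.

*Case 1: $M$ is positive semidefinite and singular.* Suppose first that $Q(u)=0$ for some unit vector $u\in\ker M$. Take $F(x)=Q(x)+\langle u,x\rangle w$ with $\langle\lambda,w\rangle=1$. Then $0\in S\subseteq\{x:\langle u,x\rangle\le0\}$. Thus $d_S(tu)\ge t$ while $F(tu)=tw$, and the bound fails as $t\to+\infty$.

If there is no such vector, take any unit $u\in\ker M$ and any $e$ with $M[e]=1$, and put $F(x)=Q(x)-\langle Me,x\rangle Q(u)$. Since $\langle\lambda,F(x)\rangle=M[x]$, the set $S$ lies in $\ker M$, where $F=Q$. Hence $S=\{0\}$. But $F(tu+t^2e)=O(t^3)$, so the bound fails as $t\to0$.

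*Case 2: $M$ is indefinite and $1\le j\le m-1$.* It is classical that a quadratic form vanishing on the zero cone of an indefinite form is a multiple of that form. The points with $Mu\ne0$ are dense in this cone. Since $m\ge2$ and the $Q_i$ are independent, there is a unit vector $u$ with

$$M[u]=0,\qquad Mu\ne0,\qquad Q(u)\ne0.$$

Choose $e$ with $\langle Mu,e\rangle=1$. On the plane of $u$ and $e$ the form $M$ has signature $(1,1)$. Its $M$-orthogonal complement therefore contains a subspace $W$, of codimension $j-1$ in that complement, on which $M\ge0$. Put $V:=Ru\oplus W$. Then $M\ge0$ on $V$, $\operatorname{codim}V=j$, and $e\notin V$.

Since $0\neq Q(u)\in\lambda^\perp$, there is a linear map $B:R^n\to\lambda^\perp$ with kernel $V$ and $Be=-Q(u)$. For $F=Q+B$ we have $0\in S$ and $F(tu+t^2e)=O(t^3)$ as $t\downarrow0$. The hypothesis gives solutions $z_t=tu+O(t^{3/2})$. They satisfy

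$$Bz_t=-Q(z_t)=t^2Be+o(t^2),$$

so $z_t=v_t+t^2e+o(t^2)$ with $v_t\in V$ and $v_t=tu+o(t)$. Consequently

$$0=\langle\lambda,F(z_t)\rangle=M[z_t]=M[v_t]+2t^3+o(t^3)>0$$

for small $t>0$, a contradiction. $\square$

*Example 3.1.* Consider $m\ge2$ equations on $R^n$. Since $\Lambda=-\Lambda$, the constant $H(Q)$ is finite exactly when each $Q_\lambda$, $\lambda\ne0$, has at least $m$ eigenvalues of each sign. This forces $n\ge2m$.

If $n=2m$, all these matrices are invertible. By the theorem of Adams, Lax, and Phillips [1], a space of real symmetric $2m\times2m$ matrices whose nonzero elements are invertible has dimension at most $\varrho(m)+1$, where $\varrho$ is the Radon–Hurwitz function. Hence $m\in\{2,4,8\}$.

These three values occur. Let $Q(x,y)=xy$ be complex, quaternion, or octonion multiplication, with Euclidean norms. For a unit vector $\lambda$ we have $\langle\lambda,xy\rangle=x^tO_\lambda y$ with $O_\lambda$ orthogonal. So $Q_\lambda$ has the eigenvalues $\pm\frac12$, each $m$ times, and $H(Q)=2$.

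*Example 3.2.* Let $Q_1,\dots,Q_m$ be traceless symmetric $n\times n$ matrices that are orthonormal in the trace inner product, and put $\rho:=\|\sum Q_i^2\|$. For a Euclidean unit vector $\lambda$, the eigenvalues of $Q_\lambda$ have sum $0$, sum of squares $1$, and modulus at most $\sqrt\rho$. The negative ones therefore have total modulus at least $1/(2\sqrt\rho)$, and the $m-1$ lowest contribute at most $(m-1)\sqrt\rho$. If $2(m-1)\rho<1$, it follows that every system (6) is consistent and, for the Euclidean norm,

$$H(Q)\le\frac{2n\sqrt\rho}{1-2(m-1)\rho}.$$

The parameter $\rho$ comes from Barvinok and Rudelson [6], who prove that $Q$ has a nontrivial zero when $m\ge3$ and $\rho\le10^{-6}/m$.

## 4. Polynomial systems.

We return to system (1) with arbitrary degrees. Let $E$ be the common kernel of the forms $P_i$ with $i\in J$ and $d_i=1$, with $E=R^n$ if there are none.

**THEOREM 4.1.** *Let $n\ge2$, and let $P_1,\dots,P_m$ be nonzero forms on $R^n$ of degrees $d_i\ge1$. They have the Hoffman property if and only if at least one of the following holds:*

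(i) *Every $d_i$ equals $1$.*

(ii) *$E=\{0\}$.*

(iii) *Every $d_i$ equals $2$, and for each $\lambda\ne0$ with $\lambda_i\ge0$ $(i\in I)$ the form $\sum\lambda_iP_i$ is positive definite or has at least $m$ negative eigenvalues.*

*Proof.* Case (i) is Hoffman's theorem [11]. In case (ii) a consistent system has exactly one solution, and the distance to it is bounded by a fixed multiple of the residual of the linear equations. When all degrees equal $2$, Theorem 3.2 shows that (iii) is necessary and sufficient.

It remains to disprove (2) when $E\ne\{0\}$ and either some degree exceeds $2$, or the degrees are $1$ and $2$ and both occur. For each $0<\epsilon<1$ we construct a consistent system with $\max_ir_i(0)=O(\epsilon)$ and $d_S(0)\ge\frac12$.

*Case 1: $d:=d_1\ge3$.* Let $q$ minimize $P_1$ on the unit sphere of $E$, and put $b:=P_1(q)$. Then $P_1(x)\ge b\|x\|^d$ on $E$. If $b>0$, then $d$ is even. Define

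$$F_1(x):=P_1(x)+\epsilon(1-\|x\|^2)+\begin{cases}-b\|x\|^2&\text{if }b\le0,\\ b\|x\|^{d-2}(1-2\langle q,x\rangle)&\text{if }b>0.\end{cases}$$

This polynomial has leading form $P_1$, and $F_1(0)=\epsilon$, $F_1(q)=0$. For $x\in E$ with $\|x\|<1$, the first and third terms have sum at least $|b|(\|x\|^2-\|x\|^d)$ if $b\le0$, and at least $b\|x\|^{d-2}\|x-q\|^2$ if $b>0$. Thus $F_1(x)>0$ for these $x$.

For $i\ne1$ take

- $F_i=P_i$ for a linear equation;
- $F_i=P_i-|P_i(q)|$ for a linear inequality;
- $F_i(x)=P_i(x)-P_i(q)\langle q,x\rangle$ if $d_i\ge2$.

These constraints hold at both $0$ and $q$. Hence $q\in S\subseteq E$, $\max_ir_i(0)=\epsilon$, and $d_S(0)=1$.

*Case 2: the degrees are $1$ and $2$, and both occur.* Let constraint $1$ be linear, and choose it to be an equation if there is a linear equation. Write $P_1(x)=-\gamma\langle a,x\rangle$ with $\gamma>0$ and $\|a\|=1$. There is a unit vector $q\in E$ orthogonal to $a$: either constraint $1$ is an equation and $E\subseteq a^\perp$, or $E=R^n$ and $n\ge2$.

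Put $p:=q+\epsilon a$. Let $A$ bound the absolute values of the quadratic leading forms on $B(0,2)$, and fix $t>4A$. Take

- $F_i(x)=P_i(x-p)$ for $i=1$ and for the linear equations;
- $F_i=P_i-|P_i(p)|$ for the other linear inequalities;
- $F_i(x)=P_i(x)+\epsilon^{-1}(t-P_i(p))\langle a,x\rangle-t\langle q,x\rangle$ if $d_i=2$.

Then $p\in S$. The only constraints that can be violated at $0$ are those of the first kind, and for them $r_i(0)\le\epsilon|P_i(a)|$. Every $x\in S$ satisfies $\langle a,x\rangle\ge\epsilon$. If also $\|x\|\le\frac12$, then each quadratic constraint has

$$F_i(x)\ge-A+(t-A)-t/2>0,$$

which is impossible. Hence $d_S(0)\ge\frac12$. $\square$

## 5. Conditions for stable local error bounds.

Let $F:R^n\to R^m$ be $C^2$, and let $K$ be the cone of system (1). We study the system near a solution, taken to be $0$. Inactive inequalities are discarded, so that $F(0)=0$. Put

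$$A:=F'(0),\qquad k:=m-\operatorname{rank}A.$$

The Mangasarian–Fromovitz constraint qualification says that no nonzero $\lambda\in K^\circ$ satisfies $A^t\lambda=0$. It gives a stable error bound with exponent $1$ [17]. The next theorem identifies the corresponding condition for exponent $1/2$.

**THEOREM 5.1.** *The following are equivalent:*

(i) *For each nonzero $\lambda\in K^\circ$ with $A^t\lambda=0$, the restriction of the form $F''_\lambda(0)$ to $\ker A$ has at least $k$ negative eigenvalues.*

(ii) *There are $\epsilon,\mu>0$ such that, for every $C^2$ map $G$ with $\|G-F\|_{C^2(B(0,1))}\le\epsilon$, the set $S_G:=G^{-1}(K)$ is nonempty and*

$$d_{S_G}^2(x)\le\mu\,d_K(G(x))\quad\text{for all }x\in B(0,\epsilon).$$

(iii) *There is $\epsilon>0$ with the following property. If $R$ is a polynomial map of degree at most $2$, with $R(0)=0$ and coefficients of modulus at most $\epsilon$, and if $r>0$, then $F(x)+R(x)+c\in K$ has a solution in $B(0,r)$ for all sufficiently small $c$.*

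*Proof.* (i) $\Rightarrow$ (ii). We may use the $\ell_4$ norm on $R^m$. Then $\varphi(y):=d_K(y)=|y^+|$, where $y^+_i=\max\{y_i,0\}$ for $i\in I$ and $y_i^+=y_i$ for $i\in J$. The function $\varphi$ is $C^2$ outside $K$. There, the vectors $\lambda=\nabla\varphi(y)$ and $v=y^+/\varphi(y)$ satisfy

$$\lambda\in\Lambda,\qquad |v|=\langle\lambda,v\rangle=1,\qquad \nabla^2\varphi(y)v=0. \tag{9}$$

The last identity holds because $\nabla\varphi(y+tv)$ is constant for small $|t|$.

We claim that some $0<\delta<1$ has the following property: if $\|G-F\|_{C^2(B(0,1))}\le\delta$, $x,z\in B(0,\delta)$, and $z$ is a local minimizer of $\varphi\circ G+\delta\|\cdot-x\|^2$, then $G(z)\in K$.

Otherwise there are counterexamples $G_j,x_j,z_j$ with $\delta_j\to0$. Let $\lambda_j,v_j$ be the vectors in (9) for $y=G_j(z_j)$, and put $V_j:=\{u:G_j'(z_j)u\in Rv_j\}$. The first-order and second-order necessary conditions give

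$$G_j'(z_j)^t\lambda_j\to0,\qquad \langle\lambda_j,G_j''(z_j)(u,u)\rangle\ge-2\delta_j\|u\|^2\quad(u\in V_j).$$

Along a subsequence, $\lambda_j\to\lambda\in\Lambda$, $v_j\to v$, and $V_j\to V$ in a Grassmannian, with $\operatorname{codim}V\le m-1$. In the limit,

$$A^t\lambda=0,\qquad AV\subseteq Rv,\qquad\langle\lambda,v\rangle=1.$$

These relations imply $V\subseteq\ker A$, and the codimension of $V$ in $\ker A$ is at most $m-1-\operatorname{rank}A=k-1$. Since $F''_\lambda(0)\ge0$ on $V$, this contradicts (i). The claim follows.

Choose $0<\epsilon<\delta/2$ so small that $\varphi(G(x))<\delta^3/4$ for all $G$ and $x$ as in (ii). Let $z$ minimize $\varphi\circ G+\delta\|\cdot-x\|^2$ over the closure of $B(0,\delta)$. Then $\delta\|z-x\|^2\le\varphi(G(x))$, so $z\in B(0,\delta)$. By the claim $z\in S_G$. Thus (ii) holds with $\mu=1/\delta$.

(ii) $\Rightarrow$ (iii). Apply (ii) to $G=F+R+c$ at $x=0$.

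(iii) $\Rightarrow$ (i). Suppose that (i) fails for $\lambda$. Then $F_\lambda''(0)\ge0$ on a subspace $V\subseteq\ker A$ of codimension at most $k-1$ in $\ker A$. The range of $A$ has a complement $Y$ of dimension $k-1$ in $\lambda^\perp$. Choose a linear map $D:R^n\to Y$ with $\ker D\cap\ker A=V$, and choose $w$ with $\langle\lambda,w\rangle=1$. Next choose $\lambda'\in\operatorname{int}K^\circ$ close to $\lambda$, and an invertible matrix $T$ close to the identity with $T^t\lambda'=\lambda$.

For small $\eta>0$, let $R$ be the polynomial map of degree at most $2$ for which $G:=F+R$ has the same second-order Taylor polynomial at $0$ as

$$T\big(F(x)+\eta Dx+\eta\|x\|^2w\big).$$

Then $R(0)=0$, and the coefficients of $R$ can be made arbitrarily small. Moreover $G'(0)^t\lambda'=0$, $\ker G'(0)=V$, and $G''_{\lambda'}(0)[u]\ge2\eta\|u\|^2$ on $V$.

Fix $w'$ with $\langle\lambda',w'\rangle=1$. By (iii) there are $\theta_j>0$ and $x_j\to0$ with $y_j:=G(x_j)+\theta_jw'\in K$. By (3),

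$$\theta_j+|y_j|/C\le-\langle\lambda',G(x_j)\rangle=-\tfrac12G''_{\lambda'}(0)[x_j]+o(\|x_j\|^2). \tag{10}$$

Hence $x_j\ne0$ and $G(x_j)=O(\|x_j\|^2)$. Any cluster point $u$ of $x_j/\|x_j\|$ is therefore a unit vector in $\ker G'(0)=V$. By (10), $G''_{\lambda'}(0)[u]\le0$, a contradiction. $\square$

*Remark 5.1.* For equations, (i) is the index condition of [3, 4], where it is shown to imply local openness. Theorem 5.1 shows that it cannot be weakened if local solvability is to survive small quadratic perturbations. It also shows that the purely qualitative property (iii) already forces a uniform error bound with exponent $1/2$.

## 6. Random quadratic equations.

Let $Q_1,\dots,Q_m$ be independent $n\times n$ matrices from the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. Let $K=\{0\}$ and use Euclidean norms. Denote by $q_\beta$ the $\beta$-quantile of the semicircle law on $[-2,2]$.

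**THEOREM 6.1.** *Let $n\to\infty$ and $m/n\to\beta\in(0,1)$.*

(i) *If $\beta<1/2$, then $H(Q)\to1/|q_\beta|$ in probability. If $\beta>1/2$, then $H(Q)=+\infty$ with probability tending to $1$.*

(ii) *Let $0<\kappa<2\sqrt{1-\beta}$. With probability tending to $1$, for every $c\in R^m$ the set $S=\{x:Q(x)=c\}$ is nonempty and $\kappa d_S^2(x)\le|Q(x)-c|$ for all $x\in R^n$.*

*Proof.* Let $A(x)$ be the $m\times n$ matrix with rows $(Q_ix)^t$, so that $Q'(x)=2A(x)$. We use three standard facts.

(a) For fixed $\delta>0$, the unit spheres of $R^n$ and $R^m$ have $\delta$-nets with $e^{O(n)}$ points.

(b) For an absolute constant $C$, with probability tending to $1$, $\|Q_\lambda\|\le C|\lambda|$ and $\|A(x)\|\le C\|x\|$ for all $\lambda$ and $x$. This follows from (a) and Gaussian tail bounds for $\langle Q_\lambda x,y\rangle$.

(c) For GOE matrices, and for matrices with independent $N(0,1/n)$ entries, of dimensions proportional to $n$, the proportion of eigenvalues (respectively, singular values) in a fixed interval is within any fixed tolerance of its semicircle (respectively, Marchenko–Pastur) limit, except with probability $e^{-\Omega(n^2)}$. This follows from the two limit laws and the concentration of the spectral measure [20].

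(i) For each unit vector $\lambda$, the matrix $Q_\lambda$ is again GOE. By (a) and (c), $\nu_m(Q_\lambda)\to q_\beta$ in probability, uniformly on a $\delta$-net. By (b), and since $\delta$ is arbitrary, the convergence is uniform on the sphere. Also $\nu_1(Q_1)<0$ with probability tending to $1$. Both assertions now follow from (8).

(ii) Fix $\kappa<\kappa'<2\sqrt{1-\beta}$ and put $\tau:=(1-\sqrt\beta)/2$. Consider fixed unit vectors $x_0$ and $\lambda_0$. By orthogonal invariance, $A(x_0)$ is independent of the compressions of the $Q_i$ to $x_0^\perp$, and its restriction to $x_0^\perp$ has independent $N(0,1/n)$ entries.

The space $W:=\ker A(x_0)\cap x_0^\perp$ almost surely has dimension $n-m-1$. Conditionally on $A(x_0)$, the compression of $Q_{\lambda_0}$ to $W$ is a GOE matrix whose limiting spectrum is $[-2\sqrt{1-\beta},2\sqrt{1-\beta}]$. By (c) there is $\eta>0$ such that, except with probability $e^{-\Omega(n^2)}$,

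- some subspace $U\subseteq W$ of dimension greater than $\eta n$ satisfies $Q_{\lambda_0}[u]\le-\kappa'\|u\|^2$ for $u\in U$;
- the span $Z$ of the right singular vectors of $A(x_0)$ with singular values at least $\tau$ has dimension at least $m-\eta n$.

By (a), with probability tending to $1$ these statements hold for all pairs $(x_0,\lambda_0)$ from two $\delta$-nets, and (b) holds as well.

Given unit vectors $x$ and $\lambda$, take net points $x_0$ and $\lambda_0$ within distance $\delta$ of them. The subspaces $U$ and $Z$ are orthogonal and $\dim(U\oplus Z)>m$. So there is a unit vector $u=u_1+u_2\in\ker A(x)$ with $u_1\in U$ and $u_2\in Z$. Then

$$\tau\|u_2\|\le|A(x_0)u|=|A(x_0-x)u|\le C\delta.$$

It follows that $Q_\lambda[u]\le-\kappa'+O(\delta/\tau)\le-\kappa$, provided that $\delta$ was chosen small enough. By homogeneity, such a unit vector exists in $\ker Q'(x)$ for every $x\in R^n$ and every unit $\lambda$. Thus (4) holds everywhere for $F=Q-c$, and Theorem 2.1 applies. $\square$

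*Remark 6.1.* Uniformity in the right-hand side alone therefore holds for every ratio $\beta<1$, whereas uniformity in the linear terms is lost at $\beta=1/2$. Hessian descent for finding approximate solutions of a given random system is studied in [15]. Part (ii) concerns exact solutions, for all right-hand sides and all starting points at once.

## REFERENCES

[1] J. F. Adams, P. D. Lax, and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc., 16 (1965), pp. 318–322; correction, 17 (1966), pp. 945–947.

[2] A. Agrachev and P. Lee, *Optimal transportation under nonholonomic constraints*, Trans. Amer. Math. Soc., 361 (2009), pp. 6019–6047.

[3] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer-Verlag, Berlin, 2004.

[4] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 13 (1996), pp. 635–690.

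[5] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer Academic, Dordrecht, 2000.

[6] A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, Adv. Math., 403 (2022), 108391.

[7] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, Forum Math. Sigma, 12 (2024); arXiv:2211.10034.

[8] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer-Verlag, New York, 1998.

[9] S. T. Dinh, H. V. Ha, and T. S. Pham, *Hölder-type global error bounds for non-degenerate polynomial systems*, arXiv:1411.0859.

[10] A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

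[12] G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham, *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, Math. Program., 168 (2018), pp. 313–346.

[13] X.-D. Luo and Z.-Q. Luo, *Extension of Hoffman's error bound to polynomial systems*, SIAM J. Optim., 4 (1994), pp. 383–392.

[14] Z.-Q. Luo and J. F. Sturm, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer Academic, Dordrecht, 2000, pp. 383–404.

[15] A. Montanari and E. Subag, *Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions*, arXiv:2306.13326.

[16] K. F. Ng and X. Y. Zheng, *Global error bounds with fractional exponents*, Math. Program., 88 (2000), pp. 357–370.

[17] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

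[18] T. Wang and J. S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1–12.

[19] Z. Wu and J. J. Ye, *First-order and second-order conditions for error bounds*, SIAM J. Optim., 14 (2003), pp. 621–645.

[20] A. Guionnet and O. Zeitouni, *Concentration of the spectral measure for large matrices*, Electron. Commun. Probab., 5 (2000), pp. 119–136.
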